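\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ver}{\mathrm{Verify}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\Dn}{\mathit{Dn}}
\newcommand{\Unt}{\mathit{Unt}}
\newcommand{\st}[1]{\mathit{#1}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\until}{\,\mathsf{U}\,}
\newcommand{\start}{\mathbf{start}}

\title{The Cost of Guaranteed Delivery in Parameterised Temporal Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dixon, Fisher, Konev and Lisitsa verify asynchronous protocols with delayed
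broadcast by translating them into a first-order temporal logic with XOR
constraints. We determine how efficient any method for their protocol model
can be. We exhibit a single property, which refers to barrier synchronisation
and has the form ``eventually $\phi$'' with $\phi$ first-order, whose
verification is $\mathsf{EXPSPACE}$-complete. For protocols with $q$ states
and $m$ messages, the smallest counterexample to this property has, in the
worst case, $2^{\Theta(q2^m/\sqrt m)}$ processes. This holds for large $m$,
when $q$ is at least a constant multiple of $m$ and
$\log q\le\binom{m}{\lfloor m/2\rfloor}$. The exponent $q2^m/\sqrt m$ is also
a lower bound on nondeterministic space and, under the Exponential Time
Hypothesis, on the logarithm of the running time. Up to an additive
$q\log q$, matching upper bounds hold for every fixed monodic property of
states and actions. Without the guarantee of delivery, every such property can
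be verified in polynomial space.
\end{abstract}

\section{Introduction}

Monodic first-order temporal logic~\cite{HWZ00} is a natural language for
systems made of many identical finite-state processes. Its monadic fragment is
decidable, but $\mathsf{EXPSPACE}$-complete~\cite{HKKWZ03}. Dixon, Fisher,
Konev and Lisitsa~\cite{DFKL07,DFKL08} proposed to lower this cost by
declaring sets of predicates to be mutually exclusive. For their logic,
\textsf{FOTLX}, they give the time bound $2^{O(N_1\cdots N_n2^{N_a})}$, where
the $N_i$ are the sizes of these XOR sets and $N_a$ is the number of remaining
predicates~\cite[Theorem~1]{DFKL07}. They apply the logic to asynchronous
protocols in which a broadcast may be delayed, but must eventually reach every
process.

States and actions form XOR sets, and so are cheap. However, the translation
also has one unconstrained predicate per message, recording who has received
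it. For a protocol with $q$ states and $m$ messages, the product in the
exponent is therefore at least $qm2^m$. One might hope that a better choice of
XOR sets would remove the factor $2^m$. After all, a process cannot inspect
the messages that are on their way to it, and the properties one wants to
verify are short.

We show that most of this factor is unavoidable. Consider four messages
$a_1,\dots,a_4$, all of which have been broadcast. Suppose that a process
receives $a_1$ and $a_3$, and then forgets having done so. Much later it
receives the messages whose indices lie \emph{outside} a two-element set $Y$,
after which any further reception is an error. Since delivery is guaranteed,
the process avoids the error only if $Y=\{1,3\}$. Thus the guarantee remembers
an address on behalf of the process. With $m$ messages there are
\[
W(m)=\binom{m}{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m)
\]
addresses. We use them to build a memory of $\Omega(qW(m))$ bits, controlled
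by one fixed temporal formula (Theorem~\ref{th:lower}). We then show that
$O(q(W(m)+\log q))$ bits suffice to verify any fixed monodic property, for all
finite numbers of processes (Theorem~\ref{th:upper}). So the dependence of the
exponent on $m$ can be improved from $m2^m$ to $2^m/\sqrt m$ and, under the
Exponential Time Hypothesis (ETH), no further.

\section{Protocols with Delayed Broadcast}

\subsection{Process Model}

We recall the model of~\cite[Section~3.1]{DFKL07}.

\begin{definition}[Protocol]
A protocol $\cP=\langle Q,I,\Sigma,\tau\rangle$ has a finite set $Q$ of
states, initial states $I\subseteq Q$, a finite set of actions
$\Sigma=\Sigma_L\cup\Sigma_M\cup\bar\Sigma_M$, and transitions
$\tau\subseteq Q\times\Sigma\times Q$. Actions in $\Sigma_L$ are local. The
action $a\in\Sigma_M$ sends the message $a$, and $\bar a\in\bar\Sigma_M$
receives it. Every state has an $\bar a$-transition for every message $a$.
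\end{definition}

Throughout, $q=|Q|$, $m=|\Sigma_M|$, and $|\cP|$ is the length of the
description of $\cP$. A protocol, or an automaton, is \emph{deterministic} if
each state has at most one transition with any given label.

\begin{definition}[Run]
A run of dimension $n\ge1$ gives each process $j\in\{1,\dots,n\}$, at each
moment $t\in\mathbb N$, a state $s^t_j$ and an action
$\sigma^t_j\in\Sigma\cup\{\st{idle}\}$. Let $S_t$ be the set of messages sent
at $t$. Process $j$ \emph{owes} $a$ at $t$ if $a\in S_i$ for some $i<t$ and
$j$ does not receive $a$ during $[i,t)$. Let $E_t$ be the set of messages owed
by some process at $t$. We require the following.
\begin{itemize}
\item[(R1)] $s^0_j\in I$, and either
$\langle s^t_j,\sigma^t_j,s^{t+1}_j\rangle\in\tau$, or $\sigma^t_j=\st{idle}$
and $s^{t+1}_j=s^t_j$.
\item[(R2)] Every message received at $t$ belongs to $E_t\cup S_t$.
\item[(R3)] (Guarantee of delivery.) If $a\in S_t$, then every process
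receives $a$ at some moment $t'\ge t$.
\end{itemize}
\end{definition}

The set $E_t$ is the environment of~\cite{DFKL07}: it holds the messages that
have been sent but have not yet reached everybody.\footnote{The definition of
$\mathit{Delivered}_k$ in~\cite{DFKL07} excludes a new sending at moments $l$
with $i<l<k$. We read this as $i<l\le k$, since otherwise a message sent again
at $k$ is discarded at once if its previous copy has been delivered. Our lower
bounds hold under either reading; see the end of Section~\ref{sec:sim}.}

\subsection{Verification}

A run is a first-order temporal structure with constant domain
$\{1,\dots,n\}$. Here $P_s(x)$ says that $x$ is in state $s$, and
$A_\sigma(x)$ says that $x$ performs $\sigma$. Predicates naming states or
actions that the protocol lacks are false. A \emph{property} is a sentence
built from these predicates with Boolean connectives, quantifiers, $\start$,
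and the usual operators $\bigcirc$, $\Box$, $\Diamond$, $\mathsf U$,
$\mathsf W$. It has no constants or equality, and it must be \emph{monodic}:
every subformula headed by a temporal operator has at most one free variable.

For a fixed property $\chi$, the problem $\Ver(\chi)$ asks whether all runs of
a given protocol, of all dimensions, satisfy $\chi$. The \emph{cutoff}
$\cut_\chi(q,m)$ is the least $n$ such that, among protocols with at most $q$
states and $m$ messages, every one that violates $\chi$ does so in some
dimension at most $n$. We write $o(qW(m))$ for any function whose ratio to
$qW(m)$ tends to $0$ as $\min(q,m)\to\infty$.

\section{Lower Bounds}

Fix a set of nine local actions,
\[
B=\{\mathsf 0,\mathsf 1,\mathsf r,\mathsf n,\$\}\cup
\{\mathsf c_{uv}\mid u,v\in\{0,1\}\},
\]
and two state names, $\st{new}$ and $\st{err}$. Let $\Ok$ be the conjunction
of
\begin{align}
&\textstyle\bigwedge_{\sigma\in B}
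 (\exists x\,A_\sigma(x)\Rightarrow\forall x\,A_\sigma(x)),\label{ok1}\\
&\textstyle\bigwedge_{u,v}
 (\exists x\,A_{\mathsf c_{uv}}(x)\Rightarrow\exists x\,P_{\st{new}}(x)),
 \label{ok2}\\
&\forall x\,\neg P_{\st{err}}(x)\ \land\ \exists x\,\neg A_{\st{idle}}(x).
 \label{ok3}
\end{align}
Formula~\eqref{ok1} says that the actions in $B$ are \emph{barriers}, which
all processes take together. Our property is $\chi_0=\Diamond\neg\Ok$. Its
counterexamples are the runs satisfying $\Box\Ok$.

\begin{theorem}\label{th:lower}\mbox{}
\begin{enumerate}
\item[(a)] $\Ver(\chi_0)$ is $\mathsf{EXPSPACE}$-hard, even for deterministic
protocols.
\item[(b)] There is a constant $c$ such that
$\cut_{\chi_0}(q,m)\ge2^{qW(m)/c}$ whenever $m\ge c$ and $q\ge cm$.
\item[(c)] $\Ver(\chi_0)$ cannot be decided in nondeterministic space
$o(qW(m))+|\cP|^{O(1)}$.
\item[(d)] Under ETH, $\Ver(\chi_0)$ cannot be decided in time
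$2^{o(qW(m))}|\cP|^{O(1)}$.
\end{enumerate}
\end{theorem}

To prepare for the proof, we introduce a simple kind of machine with $N$ bits
of memory, and then simulate it by a protocol.

\subsection{Delay-Line Machines}

\begin{definition}[Delay-Line Machine]
A delay-line machine $T$ is a finite automaton over $\{0,1\}^2$ with one
initial state and one final state; the final state has a loop for every label.
An \emph{$N$-computation} of length $L$ is a path from the initial state whose
labels $(u_0,v_0),\dots,(u_{L-1},v_{L-1})$ satisfy $u_t=0$ for $t<N$ and
$u_t=v_{t-N}$ for $t\ge N$. It is \emph{accepting} if it ends in the final
state.
\end{definition}

Thus $T$ reads $u_t$, writes $v_t$, and sees each written bit again $N$ steps
later. An accepting $N$-computation can be extended to any greater length. We
write $|T|$ for the number of states of $T$.

For part~(d) we let a one-tape Turing machine consult a read-only \emph{table}
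$Z\in\{0,1\}^{\rho\times\rho}$. Each step may depend on $Z_{ij}$, where
$\mathtt x^i\mathtt y^j$ is the longest prefix of this form of the tape to the
left of the head. The machine must keep $i,j<\rho$. For a machine with no
table we put $\rho=1$.

\begin{lemma}\label{lem:tm}
For each nondeterministic Turing machine $\mathcal M$ there is a constant
$c_{\mathcal M}$ with the following property. From an input $y$ and a table of
side $\rho$ one can compute in polynomial time a delay-line machine $T$ with
$|T|=O(|y|+\rho)$. If $\mathcal M$ uses at most $\lambda>|y|$ cells on every
branch and $N\ge c_{\mathcal M}\lambda$, then $T$ has an accepting
$N$-computation if, and only if, $\mathcal M$ accepts. Any such computation is
at least as long as the shortest accepting computation of $\mathcal M$. If
$\mathcal M$ is deterministic and has no table, then $T$ is deterministic.
\end{lemma}

\begin{proof}
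Write a configuration as the tape contents with the state inserted before the
scanned cell. Encode each symbol by a bit string of fixed length beginning
with~$1$. The machine $T$ first writes the code of the initial configuration,
using $O(|y|+1)$ states. It then repeats the following pass. It writes zeros
until it reads a~$1$, and then reads symbol codes until it finds a $0$ where
the next code would begin. Meanwhile, running three symbols behind, it writes
the code of a successor configuration. The successor differs only in three
adjacent symbols and possibly one added blank, so a buffer of constant size
suffices. For large enough $c_{\mathcal M}$, each pass ends before its output
returns. On reading an accepting configuration, $T$ enters its final state.

To consult the table, $T$ counts the initial symbols $\mathtt x$. At the first
other symbol it guesses $j$ and replaces its count $i$ by the pair
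$(j,Z_{ij})$. It then counts the symbols $\mathtt y$ downwards, and blocks
unless there are exactly $j$. This needs $O(\rho)$ states, and supplies
$Z_{ij}$ by the time the state symbol is read.
\end{proof}

\subsection{Simulation by a Protocol}\label{sec:sim}

\begin{lemma}\label{lem:sim}
Let $T$ be a delay-line machine, $k\ge1$, $h\ge2$ and $N=kW(h)$. In time
polynomial in $|T|+k+h$ one can construct a protocol with $m=h+4$ messages and
$\Theta(|T|+k+h)$ states, deterministic if $T$ is, such that:
\begin{enumerate}
\item[(i)] if $T$ has an accepting $N$-computation, then some run satisfies
$\Box\Ok$;
\item[(ii)] if a run of dimension $n$ satisfies $\Box\Ok$, then $T$ has an
accepting $N$-computation of length at most~$n$.
\end{enumerate}
\end{lemma}

The barriers taken in a run will spell out a computation of $T$. Some
processes, the \emph{monitors}, check everything except the equations
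$u_{t+N}=v_t$. Each of these equations is checked by a \emph{carrier}.

\paragraph{Transcripts.}
A \emph{block} is a \emph{header} ($\mathsf r$, $\mathsf n$ or
$\mathsf c_{uv}$) followed by an \emph{address} of $h$ bits. We identify an
address with the set of positions of its ones. A block with header
$\mathsf c_{uv}$ is a \emph{cell} with label $(u,v)$. A word in $B^\omega$ is
a \emph{transcript} if the following hold.
\begin{itemize}
\item[(T1)] It is an infinite sequence of blocks, or a finite one followed by
$\$^\omega$.
\item[(T2)] Blocks with address $\emptyset$ have header $\mathsf r$, blocks
with an address of size $\lfloor h/2\rfloor$ are cells, and all other blocks
have header $\mathsf n$.
\item[(T3)] Cells preceded by at most $k$ letters $\mathsf r$ have $u=0$.
\item[(T4)] The labels of the cells spell a path of $T$ from its initial
state, ending in the final state if $\$$ occurs.
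\item[(T5)] The addresses, read with the least significant bit first, are
$0,1,2,\dots$ modulo $2^h$.
\end{itemize}
Each letter $\mathsf r$ begins a \emph{sweep}, which lasts until the next
$\mathsf r$ or $\$$. A complete sweep has $W(h)$ cells, with distinct
addresses. Numbering the cells from $0$, cell $t+N$ has the same address as
cell $t$ and lies exactly $k$ sweeps later.

\paragraph{Monitors.}
We build an automaton over $B$ with $\Theta(|T|+k+h)$ states, among them
$\mu_1,\dots,\mu_m$, such that a word is a transcript exactly when it labels
an infinite path from every $\mu_j$. It has five disjoint parts. The first
four start at $\mu_{h+1},\dots,\mu_{h+4}$ and check (T1)--(T4). They keep,
respectively, the position within a block, the last header with the number of
ones since it, the number of letters $\mathsf r$ up to $k+1$, and a state
of~$T$. Each blocks when its condition fails.

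The fifth part has states $(p,e,z)$ with $0\le p<h$ and $e,z\in\{0,1\}$. A
header sets $z$ to $1$, and $\$$ changes nothing. If $p>0$, a bit $d$ leads to
$(p-1,e,z\land d)$. If $p=0$, only the bit $d=e$ can be read, and it leads to
$(h-1,e\oplus z,z\land d)$. For $j\le h$ let $\mu_j=(j-1,0,1)$. Given (T1),
the path from $\mu_j$ checks that bit $j$ of the address is initially zero,
and that it changes exactly when all lower bits are one. Together these checks
give (T5).

\paragraph{The protocol.}
The messages are $a_1,\dots,a_m$, the local actions are $B\cup\{\st{go}\}$,
and the only initial state is $\st{init}$. The protocol consists of the
monitor automaton and the transitions in Fig.~\ref{fig:prot}. In the monitor
states and in $\st{end}$, every reception is a loop. In $\st{done}$, the
receptions of $a_{h+1},\dots,a_m$ are loops. Every reception not yet specified
leads to $\st{err}$, which cannot be left.

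\begin{figure}[t]
\[
\begin{array}{|lll|}\hline
\text{Start-up}
&\st{init}\tr{a_m}\st{chk}_1,\quad
 \st{chk}_j\tr{\bar a_j}\st{chk}_{j+1},\quad \st{chk}_m=\mu_m & 1\le j<m\\
&\st{init}\tr{\bar a_m}\st{hub},\quad \st{hub}\tr{a_j}\mu_j,\quad
 \st{hub}\tr{\st{go}}\st{pool} & 1\le j<m\\[1ex]
\text{Loading}
&\st{pool}\tr{\sigma}\st{pool},\quad
 \st{pool}\tr{\st{go}}\st{new}\tr{\mathsf c_{uv}}\st{load}_{v,1}
 &\sigma\in B\\
&\st{load}_{v,j}\tr{\mathsf 0}\st{load}_{v,j+1},\quad
 \st{load}_{v,j}\tr{\mathsf 1}\st{load}'_{v,j}\tr{\bar a_j}\st{load}_{v,j+1}
 &1\le j\le h\\[1ex]
\text{Waiting}
&\st{load}_{v,h+1}=\st{wait}_{v,0},\quad
 \st{wait}_{v,i}\tr{\sigma}\st{wait}_{v,i}\ \
 (\sigma\in B\setminus\{\mathsf r,\$\}) &0\le i\le k\\
&\st{wait}_{v,i}\tr{\mathsf r}\st{wait}_{v,i+1},\quad
 \st{wait}_{v,i}\tr{\$}\st{end} &0\le i<k\\[1ex]
\text{Testing}
&\st{wait}_{u,k}\tr{\st{go}}\st{ready}_u\tr{\mathsf c_{uv}}\st{test}_1&\\
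&\st{test}_j\tr{\mathsf 1}\st{test}_{j+1},\quad
 \st{test}_j\tr{\mathsf 0}\st{test}'_j\tr{\bar a_j}\st{test}_{j+1}
 &1\le j\le h\\[1ex]
\text{Finished}
&\st{test}_{h+1}=\st{done},\quad \st{done}\tr{\sigma}\st{done},\quad
 \st{end}\tr{\sigma}\st{end} &\sigma\in B\\ \hline
\end{array}
\]
\caption{Start-up and carrier transitions, for $u,v\in\{0,1\}$.}
\label{fig:prot}
\end{figure}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
The claims about size and determinism follow from the construction.

(i) Extend the computation so that its length $L$ is a positive multiple of
$W(h)$. Write it as a transcript with $L/W(h)$ complete sweeps followed by
$\$^\omega$. Use $m+L$ processes, which idle unless told otherwise. One
process sends $a_m$ and all the others receive it. Then $m-1$ of them send
$a_1,\dots,a_{m-1}$, one message each, and the first process receives these in
order. The remaining $L$ processes, the carriers $0,\dots,L-1$, move to
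$\st{pool}$. There is now a process in each $\mu_j$.

All processes then take the letters of the transcript together, pausing
between letters when a carrier needs to act alone. Carrier $t$ enters
$\st{new}$ just before cell $t$. If this cell has address $X$, the carrier
receives the $a_j$ with $j\in X$ and reaches $\st{wait}_{v_t,0}$. If $t+N<L$,
it enters $\st{ready}_{v_t}$ just before cell $t+N$, whose header it can read
because $u_{t+N}=v_t$. It then receives the $a_j$ with
$j\in\{1,\dots,h\}\setminus X$ and reaches $\st{done}$. If $t+N\ge L$, fewer
than $k$ further sweeps begin, so the first $\$$ takes it to $\st{end}$.

After the first $\$$, each process receives the messages it still owes. All
these receptions are loops. From then on everybody takes $\$$ forever. Each
message is sent once and received once by each process, so (R2) and (R3) hold.
Formulae \eqref{ok1}--\eqref{ok3} hold at every moment.

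(ii) Each process sends at most once and takes $\st{go}$ at most three times.
By (R3), eventually nothing is owed, and so by (R2) there are only finitely
many receptions. By \eqref{ok1} and \eqref{ok3}, the processes therefore take
a common infinite sequence $w\in B^\omega$ of barriers. None of them enters
$\st{err}$.

The states $\st{init}$, $\st{hub}$ and $\st{chk}_j$ for $j<m$ have no barrier
transitions, so they are all vacated before the first barrier. A process
leaves $\st{init}$ by sending or receiving $a_m$, so some process sends $a_m$.
That process reaches $\mu_m$, receiving $a_1,\dots,a_{m-1}$ on the way. Hence
each $a_j$ is sent, by a process that enters $\mu_j$ before the first barrier.
So $w$ labels an infinite path from every $\mu_j$, and is a transcript.

By \eqref{ok2}, at each cell some process leaves $\st{new}$, and it can never
return. So the number $L$ of cells is at most $n$. In particular $w$ has
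finitely many blocks and contains $\$$. By (T3) and (T4), the labels
$(u_t,v_t)$ spell a path of $T$ to the final state, with $u_t=0$ for $t<N$.

It remains to show that $u_{t+N}=v_t$ when $t+N<L$. Let $X$ be the address of
cell $t$, and consider a process that leaves $\st{new}$ at this cell. It
receives the $a_j$ with $j\in X$, and reaches $\st{wait}_{v_t,k}$ at the start
of the sweep containing cell $t+N$. Neither this state nor $\st{ready}_{v_t}$
can read $\mathsf r$ or $\$$. So the process enters $\st{test}_1$ at some cell
$t'$ of this sweep, and $u_{t'}=v_t$. Let $Y$ be the address of cell $t'$. The
process receives the $a_j$ with $j\in\{1,\dots,h\}\setminus Y$, and then stays
in $\st{done}$. Any other reception of $a_1,\dots,a_h$, at any time, would
have taken it to $\st{err}$. All these messages were sent, so (R3) gives
\[
X\cup(\{1,\dots,h\}\setminus Y)=\{1,\dots,h\}.
\]
Thus $Y\subseteq X$. Since $|X|=|Y|$, we have $Y=X$, and so $t'=t+N$.
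\end{proof}

Part~(ii) uses (R2) only through two facts: no message is received before it
is sent, and a message sent finitely often is received finitely often. In the
run of part~(i), nothing is sent twice and no process receives anything twice.
So the lemma, and with it Theorem~\ref{th:lower}, also holds for the literal
definition in~\cite{DFKL07}, and for unordered delivery without duplicates.

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
In each part we compose Lemmas~\ref{lem:tm} and~\ref{lem:sim}. The resulting
protocol violates $\chi_0$ exactly when the Turing machine accepts. Note that
$W(h)\le W(h+4)\le16W(h)$.

(a) Take a deterministic machine using space $2^{p(\nu)}$ on inputs of length
$\nu$, with $p$ a polynomial. Since $W(2i)\ge2^i$, we may choose $k=1$ and
$h=2p(\nu)+O(1)$. The reduction takes polynomial time, and
$\mathsf{EXPSPACE}$ is closed under complement.

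(b) Let $h=m-4$ and $N=kW(h)$, with $k$ chosen below. Take a deterministic
machine that, given $\ell$ in binary, counts to $2^\ell$ in space $O(\ell)$
and accepts. Lemma~\ref{lem:tm} applies with $\ell=\lfloor N/c_1\rfloor$ for a
constant $c_1$. The input has length $O(k+h)$, so the protocol has at most
$c_2(k+h)$ states for a constant $c_2$. Put $k=\lfloor q/(2c_2)\rfloor$. When
$q\ge2c_2m$, the protocol has at most $q$ states. It violates $\chi_0$, but by
Lemma~\ref{lem:sim}(ii) only in dimensions at least $2^\ell$. For large $m$ we
have $\ell=\Omega(qW(m))$.

(c) Suppose that space $g(q,m)+|\cP|^{O(1)}$ suffices, where
$\varepsilon(\nu)=\sup_{q,m\ge\nu}g(q,m)/(qW(m))$ tends to $0$. Let
$f(\nu)=\nu W(\nu)$. For a language in $\mathsf{NSPACE}(f)$, choose $h=\nu$
and let $k$ be a large enough constant multiple of $\nu$. Then $q,m\ge\nu$ and
$qW(m)=O(f(\nu))$. So the complement of the language is in
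$\mathsf{NSPACE}(\varepsilon(\nu)f(\nu)+2^{\nu/2})$, and this bound is
$o(f)$. But $f$ is space constructible, so $\mathsf{NSPACE}(f)$ is closed
under complement and strictly contains $\mathsf{NSPACE}(f')$ for every
$f'=o(f)$~\cite{Imm88,Sze88}. This is a contradiction.

(d) Under ETH, 3-SAT cannot be decided in time $2^{o(\nu)}$, where $\nu$ is
the number of variables plus the number of clauses~\cite{IPZ01}. Store the
formula in a table of side $\rho=O(\sqrt{\nu\log\nu})$. A machine given $\nu$
and $\rho$ in binary can guess an assignment and check it against the table in
space $O(\nu)$. Choose the least $h\ge2$ with $W(h)\ge\nu^{1/3}$, and a large
enough $k=\Theta(\nu^{2/3})$. Then $q=\Theta(\nu^{2/3})$ and $qW(m)=O(\nu)$,
and both $q$ and $m$ tend to infinity with $\nu$. An algorithm as in (d) would
thus decide 3-SAT in time $2^{o(\nu)}$.
\end{proof}

\section{Upper Bounds}

\begin{theorem}\label{th:upper}
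Fix a property $\chi$, and let $b=q(W(m)+\log q)$. Then $\Ver(\chi)$ can be
decided in nondeterministic space $O(b+\log|\cP|)$, and in deterministic time
$2^{O(b)}|\cP|^{O(1)}$. Moreover, $\cut_\chi(q,m)\le2^{O(b)}$. The constants
depend only on $\chi$.
\end{theorem}

The idea is that owing fewer messages never makes (R3) harder to satisfy. So
we need not record which sets of messages are owed, but only the upward and
downward closures of this family. We first show that such closures have short
codes. We then characterise counterexamples by paths in a graph of
\emph{summaries}.

\subsection{Monotone Families}

The next lemma is Hansel's counting argument~\cite{Han66}, phrased with the
chains of~\cite{GK76}. We include it because we need the space bound.

\begin{lemma}\label{lem:code}
Every upward closed family $\mathcal F$ of subsets of $\{1,\dots,d\}$ has a
code of $2W(d)$ bits from which membership in $\mathcal F$ can be decided in
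space $O(d^2)$. By complementation, the same holds for downward closed
families.
\end{lemma}

\begin{proof}
View a subset as a bit string, and match zeros with later ones as opening and
closing brackets. The $e$ unmatched positions read $1^i0^{e-i}$ for some $i$.
Varying $i$ gives a chain $x_0\subset\dots\subset x_e$. These chains partition
the subsets, and each contains exactly one set of size $\lfloor d/2\rfloor$.
So there are $W(d)$ chains, which we order by these sets.

For $0<i<e$, obtain $x_i^*$ from $x_i$ by exchanging the last unmatched $1$
with the first unmatched $0$. Then $x_{i-1}\subset x_i^*\subset x_{i+1}$, and
$x_i^*$ has $e-2$ unmatched positions. Let $t$ be least with
$x_t\in\mathcal F$, or $e+1$ if there is no such index. Let $t^*$ be least
with $x^*_{t^*}\in\mathcal F$, or $e$ if there is none. Upward closure gives
$|t-t^*|\le1$. The code lists $t-t^*$ for each chain. To test $x_i$, compute
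$t^*$ recursively, recover $t$, and check whether $i\ge t$. The recursion has
depth $O(d)$ and uses $O(d)$ bits per level.
\end{proof}

\subsection{Types and Summaries}

Over constant domains, every monodic formula with unary predicates is
equivalent to a Boolean combination of formulae that each use one variable.
This follows by induction. For $\exists y$, pass to disjunctive normal form
and move out the conjuncts in which $y$ is not free. Under a temporal operator
at most one variable is free, and the others can be renamed to it. So
$\neg\chi$ is equivalent to a sentence $\psi$ in the single variable $x$,
built from atoms (including $\mathbf{true}$ and $\start$) by $\neg$, $\land$,
$\exists x$, $\bigcirc$ and $\mathsf U$. We may assume that $\start$ occurs
in $\psi$.

A \emph{type} $\theta$ is a state together with a set of subformulae of
$\psi$. There are $K=O(q)$ types. A non-empty set $\Gamma$ of types is
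\emph{coherent} if, for all $\theta\in\Gamma$, a subformula $\exists x\,\xi$
belongs to $\theta$ exactly when $\xi$ belongs to some type in $\Gamma$. A
\emph{move} is a triple $(\theta,\sigma,\theta')$ such that:
\begin{itemize}
\item the two states and $\sigma$ form a transition, or $\sigma=\st{idle}$ and
the states are equal;
\item $\theta$ respects $\neg$ and $\land$, its atoms other than $\start$ are
those true of its state and $\sigma$, and $\start\notin\theta'$;
\item a subformula $\bigcirc\xi$ is in $\theta$ exactly when $\xi\in\theta'$;
\item a subformula $\xi\until\zeta$ is in $\theta$ exactly when
$\zeta\in\theta$, or both $\xi\in\theta$ and $\xi\until\zeta\in\theta'$.
\end{itemize}
Let $\Unt$ be the set of until-subformulae, and call the members of
$J=\Sigma_M\cup\Unt$ \emph{tasks}. A move \emph{settles} the message $a$ if
$\sigma=\bar a$. It settles $\xi\until\zeta$ if $\zeta\in\theta$ or
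$\xi\until\zeta\notin\theta$.

Suppose that each process of a run is given, at each moment, a type with its
current state. Call this labelling \emph{correct} if the initial types contain
$\start$, every step of every process is a move, the set of types at each
moment is coherent, and every process settles every task in $\Unt$ infinitely
often. By induction on subformulae, a labelling is correct if, and only if,
each type holds exactly the subformulae true of that process at that moment.

A \emph{profile} is a pair $(\theta,D)$, where $D\subseteq J$ is its
\emph{debt}. Profiles of the same type are ordered by inclusion of debts;
profiles of different types are incomparable.

\begin{definition}[Summary]
A summary consists of:
\begin{itemize}
\item a coherent set $\Gamma$;
\item an upward closed set $\Up$ and a downward closed set $\Dn$ of profiles
with types in $\Gamma$, such that every type in $\Gamma$ has a profile in
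$\Up\cap\Dn$;
\item a set $E\subseteq\Sigma_M$ and, for each $a\in E$, a profile
$\ell_a\in\Up\cap\Dn$;
\item a map $\kappa$ from $\Gamma$ to types, sets
$\Gamma^+,\Gamma^-\subseteq\Gamma$, and a set $V\subseteq\Sigma_M$.
\end{itemize}
\end{definition}

Profiles in $\Up$ will have a suitable past, and those in $\Dn$ a suitable
future. The profile $\ell_a$ follows a process that keeps $a$ in the
environment. The data $\kappa,\Gamma^+,\Gamma^-$ ensure that a loop can be
repeated with finitely many processes, and $V$ records the messages sent in
it.

Fix $H\subseteq\Sigma_M$, intended as the set of messages sent infinitely
often. Consider summaries $z,z'$, with primes marking the components of $z'$,
and a set $S\subseteq\Sigma_M$. A move $(\theta,\sigma,\theta')$ is
\emph{allowed} if $\theta\in\Gamma$, $\theta'\in\Gamma'$,
$\kappa(\theta)=\kappa'(\theta')$, any message it sends is in $S$, and any
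message it receives is in $E\cup S$. We write
$(\theta,D)\tr{\sigma}(\theta',D')$ if the move is allowed and $D'$ contains
every task in $D\cup(S\setminus H)$ that the move does not settle. There is an
\emph{edge} $z\to z'$ with label $S$ if the following hold.
\begin{itemize}
\item[(E1)] Each profile in $\Up'$ has a predecessor in $\Up$, and each
profile in $\Dn$ has a successor in $\Dn'$.
\item[(E2)] For each $a\in S$ there is a step $p\tr{a}p'$ with $p\in\Up$ and
$p'\in\Dn'$.
\item[(E3)] $E'\subseteq E\cup S$. For each $a\in E'$ there is a step
$p\tr{\sigma}\ell'_a$ with $\sigma\ne\bar a$, where $p\in\Up$ if $a\in S$, and
$p=\ell_a$ otherwise.
\item[(E4)] Each type in $(\Gamma^+)'$ is entered by an allowed move from
$\Gamma^+$, each type in $\Gamma^-$ has an allowed move into $(\Gamma^-)'$,
and $V'=V\cup S$.
\end{itemize}

\begin{definition}[Certificate]
A certificate is a set $H$ with two labelled paths, the \emph{stem}
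$y_0\to\dots\to y_r$ and the \emph{loop} $z_0\to\dots\to z_{r'}$, where
$r,r'\ge1$ and the following hold.
\begin{itemize}
\item[(C1)] In $y_0$, $E=\emptyset$, and every type in $\Gamma$ has an initial
state and contains $\psi$ and $\start$.
\item[(C2)] The summaries $y_r,z_0,z_{r'}$ agree on $\Gamma$, on $E$, and on
the type of each $\ell_a$. Also $z_0,z_{r'}$ agree on $\kappa$.
\item[(C3)] In $y_r$ and $z_{r'}$, all debts in $\Dn$ are empty. In $z_0$, all
debts in $\Up$ include $H\cup\Unt$.
\item[(C4)] In $z_0$, $V=\emptyset$, $\Gamma^-=\Gamma$, and $\Gamma^+$
consists of fixed points of $\kappa$. In $z_{r'}$, $V=H$, $\Gamma^+=\Gamma$,
and $\Gamma^-$ consists of fixed points of $\kappa$.
\end{itemize}
\end{definition}

\subsection{Correctness}

\begin{lemma}\label{lem:complete}
If some run satisfies $\psi$, then there is a certificate.
\end{lemma}

\begin{proof}
Let the run have dimension $n$, label it correctly, and let $H$ be the set of
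messages sent infinitely often. By (R3) and the finiteness of $n$, there are
$r,\pi\ge1$ such that:
\begin{itemize}
\item from moment $r$ on, no message outside $H$ is sent or owed;
\item each process has the same type, and owes the same messages, at $r$ and
at $r+\pi$;
\item during $[r,r+\pi)$ each message in $H$ is sent, and each process settles
each task in $H\cup\Unt$.
\end{itemize}
Repeating this interval forever gives another correctly labelled run, which we
use from now on. The stem will describe the moments $0,\dots,r$, and the loop
the moments $r,\dots,r+n\pi$. The edge leaving moment $t$ has label $S_t$. At
moment $t$, let $\Gamma$ be the set of types present, let $E=E_t$, and let $V$
be the union of the earlier labels on the same path.

Give each process the debt $\emptyset$ at the start of the stem, and
$H\cup\Unt$ at the start of the loop. At each step add $S_t\setminus H$ to its
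debt, and then remove the tasks it settles. Let $\Up$ and $\Dn$ be the upward
and downward closures of the resulting profiles. The relation $\tr{\sigma}$ is
preserved when the first debt shrinks or the second grows. So (E1) and (E2)
hold, once $\kappa$ is chosen to be constant along each process. At the end of
either path all debts are empty, which gives (C3).

Among the processes owing $a$ at $t$, select the one whose next reception of
$a$ is latest, breaking ties by index. Let $\ell_a$ be its profile. If
$a\in E_{t+1}$, the process selected at $t+1$ did not receive $a$ at $t$. If
moreover $a\notin S_t$, the same process was selected at $t$. This gives (E3).
By periodicity, the selections at $r$ and $r+n\pi$ agree.

On the stem let $\kappa$ be constant and $\Gamma^+=\Gamma^-=\emptyset$. For
the loop, link two processes if they share a type at some moment $t\ge r$, and
hence do so in every period. Choose a representative of each connected
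component. Let $\kappa$ map the current type of a process to the type that its
representative has at moment $r$. This is well defined, and the
representatives' types are fixed points at both ends of the loop.

Let $\Gamma^+$ contain the types reachable by allowed moves from a
representative's type at the start of the loop. Let $\Gamma^-$ contain those
from which a representative's type at the end is so reachable. Then (E4)
holds. A sequence of allowed moves can follow a process and cross one link in
each period. There are $n$ periods, so (C4) holds. Conditions (C1) and (C2)
follow from the construction.
\end{proof}

\begin{lemma}\label{lem:sound}
If there is a certificate, then $\psi$ holds in a run of dimension at most
$4(r+1)(r'+1)^2(K+2m)^3$.
\end{lemma}

\begin{proof}
A \emph{thread} of the stem or the loop is a sequence of consecutive allowed
moves, one for each edge. It is \emph{good} if it comes from a sequence of
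steps between profiles that begins in $\Up$ and ends in $\Dn$. By (E1), any
such sequence over part of the path, even a single profile in $\Up\cap\Dn$,
extends to a good thread. We can therefore choose, for each of the two paths,
the following good threads.
\begin{enumerate}
\item For each position and each $\theta\in\Gamma$ there, a thread through
$\theta$.
\item For each edge and each $a$ in its label, a thread sending $a$ on that
edge. This uses (E2).
\item For each position $t$ and each $a\in E$ there, a \emph{witness},
obtained by following (E3) backwards from $\ell_a$. It has the type of
$\ell_a$ at $t$. If some earlier edge has $a$ in its label, the witness does
not receive $a$ from the last such edge, inclusive, up to $t$. Otherwise
$a\in E$ at position $0$, and the witness begins in the type of $\ell_a$ there
and does not receive $a$ before $t$.
\end{enumerate}
Let $\cA$ and $\cB$ be the sets chosen for the stem and the loop. Then
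$|\cA|\le(r+1)(K+2m)$ and $|\cB|\le(r'+1)(K+2m)$.

\emph{The processes.} Call two threads \emph{composable} if the first ends in
the type where the second begins. By (E4) and (C4), for each type $\theta$ of
$z_0$ there is a loop thread from $\theta$ to a fixed point of $\kappa$, and
one from a fixed point to $\theta$. Threads preserve $\kappa$, so both fixed
points are $\kappa(\theta)$. Hence each composable pair $\beta,\beta'\in\cB$
extends to a closed sequence $\beta\beta'\gamma\gamma'$ of loop threads. Fix
one such \emph{cycle} for each pair, except that when $\beta=\beta'$ we take
the cycle $\beta\beta$.

For each cycle, each of its at most four rotations $\delta$, and each
$\alpha\in\cA$ composable with $\delta$, create a process executing
$\alpha\delta^\omega$. There are at most $4|\cA||\cB|^2$ processes. Their
execution consists of the stem followed by \emph{rounds} $1,2,\dots$ of the
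loop. By choice~1, every type of $z_0$ ends a thread of $\cA$ and begins a
thread of $\cB$. Consequently:
\begin{quote}
Every composable pair in $\cA\times\cB$ is executed by some process in the
stem and round~$1$. For each $i$, every composable pair in $\cB\times\cB$ is
executed by some process in rounds $i$ and $i+1$.
\end{quote}
In particular all of $\cA$ is executed, and all of $\cB$ is executed in every
round. So at each moment the set of types present is exactly $\Gamma$, and the
set of messages sent is exactly the label of the edge. Condition (R1) follows
from (C1) and the definition of moves.

\emph{Condition (R3).} By (C4), the messages sent in each round are exactly
those in $H$. By (C3), each good loop thread settles all of $H\cup\Unt$, and
each process executes infinitely many such threads. A message outside $H$ is
sent only in the stem. Each sending puts it into the debt unless it is
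received at once, and a good stem thread ends with an empty debt. So every
process receives it then or later.

\emph{Condition (R2).} It suffices to show that, whenever $a\in E$ in the
current summary, some process owes $a$. In the stem this is true of a process
executing the witness, because $E=\emptyset$ in $y_0$. Now consider position
$t$ of round $i$, with witness $\beta'$. If $a$ was sent earlier in this
round, a process executing $\beta'$ owes it. Otherwise $a\in E$ in $z_0$, and
so also in $y_r$ and $z_{r'}$. Let $\alpha\in\cA$ and $\beta\in\cB$ be the
witnesses for $a$ at these two summaries. By (C2), both are composable with
$\beta'$. There are three cases.
\begin{itemize}
\item If $i=1$, a process executing $\alpha\beta'$ owes $a$.
\item If $i>1$ and $a\in H$, a process executing $\beta\beta'$ in rounds $i-1$
and $i$ owes $a$.
\item If $a\notin H$, then $\beta$ begins and ends in the type of $\ell_a$ and
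never receives $a$. The process $\alpha\beta^\omega$ owes $a$ throughout all
rounds.
\end{itemize}
We have thus built a correctly labelled run. By (C1), it satisfies $\psi$.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We have $W(|J|)\le2^{|\Unt|}W(m)$. By Lemma~\ref{lem:code}, applied to each
type, $\Up$ and $\Dn$ can be stored in $O(qW(m))$ bits. The other components
of a summary need $O(K\log K+m(\log K+|J|))$ bits. Since $m^2=O(W(m))$, the
total is $O(b)$. The conditions on summaries, edges and endpoints can be
tested in space $O(b+\log|\cP|)$, by running through profiles and actions.

To find a certificate, guess $H$ and then guess the two paths one summary at a
time, retaining only $y_r$, $z_0$ and the current edge. By
Lemmas~\ref{lem:complete} and~\ref{lem:sound}, this recognises the protocols
that violate $\chi$ in nondeterministic space $O(b+\log|\cP|)$.
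Complementation~\cite{Imm88,Sze88} gives the space bound for $\Ver(\chi)$, and
a search of the configuration graph gives the time bound.

Finally, (C1)--(C4) constrain only the endpoints of the two paths. So both
paths may be replaced by shortest non-empty ones, of length $2^{O(b)}$.
Lemma~\ref{lem:sound} then gives the cutoff.
\end{proof}

The same proof locates the source of the difficulty.

\begin{proposition}\label{prop:pspace}
If (R3) is removed from the definition of a run, then $\Ver(\chi)$ is in
$\mathsf{PSPACE}$ for every fixed property $\chi$.
\end{proposition}

\begin{proof}
Take $J=\Unt$, add no messages to debts, and replace $H\cup\Unt$ by $\Unt$
throughout. In Lemma~\ref{lem:complete}, allow messages outside $H$ to be owed
after moment $r$, and treat a next reception that never occurs as happening at
time $\infty$. In Lemma~\ref{lem:sound}, omit the claims about (R3); the
argument for (R2) already covers messages that are owed forever. Both proofs
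are otherwise unchanged. Since $|J|$ is now constant, summaries have
polynomial size.
\end{proof}

\section{Concluding Remarks}

We have shown that $\Ver(\chi_0)$ is $\mathsf{EXPSPACE}$-complete, and that
\[
\cut_{\chi_0}(q,m)=2^{\Theta(q2^m/\sqrt m)}
\qquad\text{for } m\ge c \text{ and } cm\le q\le2^{W(m)}.
\]
In this range, no fixed property has a cutoff whose exponent is of larger
order.

The application that motivated \textsf{FOTLX} is therefore as hard, up to
polynomial-time reductions, as monodic monadic logic without XOR constraints.
More precisely, consider any polynomial-time reduction of $\Ver(\chi_0)$ to a
problem decidable in time $2^{O(C)}$ times a polynomial, where $C$ is a
parameter such as $N_1\cdots N_n2^{N_a}$. Under ETH, Theorem~\ref{th:lower}(d)
rules out $C=o(qW(m))$, however the XOR sets are chosen. By
Proposition~\ref{prop:pspace}, the need for more than polynomial space is due
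to the guarantee of delivery.

\subsection{Related Work}

The protocol model and its temporal translation come
from~\cite{DFKL07,DFKL08}, which build on~\cite{FKL06}. We know of no earlier
lower bound or tight cutoff for this model. Decidability of monodic monadic
logic, including over finite domains, is proved in~\cite{HWZ00}. Our types,
threads and summaries adapt the quasimodels of that paper and the behaviour
graphs of~\cite{DFK06}.

The closest lower bound is the $\mathsf{EXPSPACE}$-hardness of one-variable
temporal logic~\cite{HKKWZ03}. From it we take the idea of using a domain
element to connect two distant cells. There, addresses are held in predicates
and compared by a formula that grows with the input. Here the formula is
fixed, the process is an explicitly given automaton, and the comparison is
made by the guarantee of delivery. Our monitors use the intersection of small
automata, as in~\cite{Koz77}.

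Fijalkow and Horn~\cite{FH10} show that, in games with $k$ reachability
objectives, the opponent needs exactly $\binom{k}{\lfloor k/2\rfloor}$ memory
states in the worst case. Their lower bound also tests two sets of half size
for equality through the objectives they cover. Their memory holds one such
set, whereas our population holds a whole family of them. Antichains are used
to speed up automata algorithms in~\cite{DDHR06}.

Other parameterised models behave as follows.
\begin{itemize}
\item With instantaneous broadcast by a single sender, liveness is
undecidable~\cite{EFM99}.
\item For lossy broadcast combined with guarded synchronisation, which
resembles our formulae \eqref{ok1} and \eqref{ok2}, it is enough to know which
states are occupied, and reachability of the corresponding constraints is in
$\mathsf{PSPACE}$~\cite{EJW24}.
\item For rendezvous with a symmetric barrier and no controller, safety is
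$\mathsf{PSPACE}$-complete and liveness is in
$\mathsf{EXPTIME}$~\cite{ARSZ23}.
\item Rendezvous with a unique controller is
$\mathsf{EXPSPACE}$-complete~\cite{GS92}. That result relies on counting
processes. In our model, duplicating a process in a run changes the truth of
no property.
\item Doubly exponential cutoffs occur in population control~\cite{BDGG17},
which is a game against an adversary.
\end{itemize}

\subsection{Future Work}

Our hard property uses barriers. The lower bound says nothing about properties
that cannot impose synchronisation, such as the agreement condition for the
FloodSet protocol in~\cite{DFKL07}. It would be useful to classify the fixed
properties by complexity. We have also not determined the best dependence of
Theorem~\ref{th:upper} on $\chi$, or treated the variants of the model with
crashes or explicit bounds on delay.

\end{document}
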